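# No Cheap Gradients Through Bernoulli Units: Worst-Case Bounds in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation differentiates a real-valued network at the cost of a few forward passes. For a network with $n$ Bernoulli units, the straight-through (ST) estimator keeps this cost but is biased. Shekhovtsov and Yanush observed that the bias can be removed by rewriting the loss away from the binary states, and that this is cheap for a quadratic loss. We determine how far this remedy extends when real operations have unit cost. A rewriting that makes ST unbiased always exists at $O(n)$ times the cost of the loss. This factor is already necessary for a logistic decoder of rank one.

Our main result covers every estimator built from $+,-,\times,\div$, comparisons and random numbers, biased or not, with full access to the weights. For an explicit deep ReLU network with suitably drawn weights, an estimator that costs $k$ forward passes has expected squared cosine $O(k/n)$ with the true gradient. Flipping $k$ random bits attains $k/n$. For a second family, whose partial derivatives are bounded and Lipschitz on the scale of the true gradient, we prove the bound $O(k/\sqrt n)$. No complexity assumption is used, but both cosine bounds rely on weights of very high precision.

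## 1 Introduction

Stochastic binary networks turn learning with binary weights or activations into a differentiable problem. Each binary quantity is a Bernoulli variable, and the expected loss is a smooth function of the probabilities. Whether this is useful depends on the price of its gradient. For real-valued networks that price is a constant number of forward passes, a fact known as the cheap gradient principle [2].

With $n$ Bernoulli units, the standard estimators each give something up. Local expectations [23, 24] are accurate but evaluate the loss once per flipped bit. Score function methods [25, 26] are cheap and unbiased, but their variance can grow with $n$. The straight-through (ST) estimator [4] is cheap but biased.

Shekhovtsov and Yanush [19] point to a possible way out. The expected loss depends only on the values of the loss at binary states, whereas ST depends on the formula used to compute them. ST is unbiased if that formula is multilinear. For a quadratic loss they obtain such a formula by subtracting the diagonal terms. They also note that the multilinear form of a general loss is intractable. This leaves open whether some other cheap rewriting would serve.

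A lower bound for black-box access cannot settle the question, because a rewriting uses the weights and structure of the network. Classical arithmetic lower bounds [3, 21] allow such access, but they concern exact deterministic computation. Learning needs much less, since a random vector correlated with the gradient is enough.

We prove lower bounds in both regimes, counting real operations at unit cost:

- Making ST unbiased by rewriting costs $\Theta(n)$ forward passes in the worst case. The lower bound holds for a shallow convex loss on any open set of weights, even when elementary functions are allowed.
- For an explicit ReLU network with suitably drawn weights, any randomized program using arithmetic and comparisons has expected squared cosine $O(k/n)$ with the true gradient at the cost of $k$ passes. This is tight.
- For a family of losses with Lipschitz partial derivatives, as in the bias analysis of [19], such programs still need $\Omega(\sqrt n)$ passes to reach constant squared cosine.

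In the second result the loss is *linear on the binary states*. Local expectations then have zero variance, and a rewriting exists for which ST is exact. The difficulty therefore lies in differentiation and has nothing to do with sampling noise.

The second and third results use weights of very high precision and do not allow a unit-cost rounding instruction. They limit guarantees that hold for all real weights, as the guarantee of backpropagation does. Appendix A discusses earlier work and the origins of our tools.

## 2 Derivation and Analysis

**Notation.** Let $x\in\{-1,1\}^n$ have independent coordinates with means $\mu\in(-1,1)^n$. The loss $\mathcal L(x;\theta)$ is defined for all real $x$ and has real parameters $\theta$. Write
$$D_i\mathcal L(x)=\tfrac12\big(\mathcal L(x^{i\to1})-\mathcal L(x^{i\to-1})\big),$$
where $x^{i\to y}$ is $x$ with its $i$th coordinate set to $y$. The true gradient is
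$$g=\nabla_\mu\,\mathbb E[\mathcal L(x)]=\mathbb E[D\mathcal L(x)].\tag{1}$$
Local expectations return $D\mathcal L(x)$ at one sample. ST returns the gradient in $x$ computed by backpropagation. Gradients in preactivations follow by the ordinary chain rule.

We write $\cos(g,\hat g)=\langle g,\hat g\rangle/(\|g\|\|\hat g\|)$, with value $0$ if either vector vanishes. The letters $C$ and $n_0$ denote absolute constants.

**Cost model.** A *program* is an algebraic computation tree. Each step either applies one of $+,-,\times,\div$ to inputs, earlier results or real constants, or branches on whether such a value is negative, zero or positive. Outputs are selected from these values. No run may perform an undefined operation. The *cost* is the largest number of steps in a run. Backpropagation along the executed path increases the cost by at most a constant factor.

A *randomized program* is a probability distribution over programs. Its cost is the supremum over inputs of the expected number of steps. An *estimator* is a randomized program with input $\theta$ and output $\hat g\in\mathbb R^n$. It may be designed for the given architecture and the given $\mu$.

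Anything that depends only on $\mu$ and on random numbers is free. Thus, for a loss given by a program, the model includes REINFORCE, ARM, Gumbel-Softmax and the ST variants of [19]. All work on $\theta$, including preprocessing, is charged.

**Derivation.** A *reformulation* is a program $\tilde{\mathcal L}(x;\theta)$ that agrees with $\mathcal L$ at all binary $x$. We call it *unbiasing* if ST applied to it is unbiased for every $\mu$. This asks for much less than multilinearity.

**Proposition 1.** *A reformulation is unbiasing if and only if its backpropagated gradient equals $D\mathcal L(x)$ at every binary $x$. Every loss of cost $S\ge1$ has an unbiasing reformulation of cost $O(nS)$.*

The construction uses $c(y)=(y^3-y)/2$, which satisfies $c(\pm1)=0$ and $c'(\pm1)=1$. With $\bar x_i=x_i-c(x_i)$, put
$$\tilde{\mathcal L}(x)=\mathcal L(\bar x)+\sum_i c(x_i)\,D_i\mathcal L(\bar x).\tag{2}$$
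Unbiasing is therefore always possible at polynomial cost. The question is whether the factor $n$ can be reduced.

### 2.1 Analysis

Proofs for this section are in Appendix B.

**I) Is the factor $n$ needed for an ordinary network?** Consider the cross-entropy of a Bernoulli decoder with $K$ outputs and a weight matrix of rank one. Absorbing the targets into the signs of the weights gives
$$\mathcal L(x;a,b)=\sum_{j=1}^K\log\big(1+e^{a_j\langle b,x\rangle}\big).\tag{3}$$
This loss is analytic and convex in $x$. For the next theorem only, we also allow $\exp$, $\log$, $\sin$, $\cos$, square root and floor as single steps. Then (3) costs $O(n+K)$.

**Theorem 1.** *Let $n\ge3$. A deterministic program with these additional operations that computes $D\mathcal L(\mathbf 1;a,b)$ on a nonempty open set of weights has cost at least $nK$. Hence every reformulation of (3) that is unbiasing on such a set has cost $\Omega(nK)$.*

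For $K\ge n$ this matches Proposition 1. Replacing the squared error of a linear decoder by cross-entropy is thus enough to lose the cheap correction of [19].

**II) Do randomness and bias help?** Theorem 1 says nothing about approximate gradients. To treat them we use one neuron followed by a chain of absolute values. For an integer $m\ge1$, put $B=m+\lceil\log_2n\rceil+1$ and define the following function.

> **Algorithm 1:** $\operatorname{tri}(u)$
>
> 1. $y\leftarrow|u+\frac14|$
> 2. For $j=B-1,\dots,0$: $\ y\leftarrow|y-2^j|$
> 3. Return $\frac14-|y-\frac12|$

The loss is
$$\mathcal L(x;t,\gamma)=\gamma\operatorname{tri}(\langle t,x\rangle).\tag{4}$$
Since $|y|=\operatorname{ReLU}(y)+\operatorname{ReLU}(-y)$, this is a ReLU network. For $m\ge n$, a forward pass takes $\Theta(m)$ steps. One may read $x$ as binary activations and $t$ as weights, or $x$ as binary weights and $t$ as a data point.

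**Theorem 2.** *Let $m\ge n\ge n_0$ and fix any $\mu$. There is a distribution of the parameters of (4) with the following properties.*

*(a) For every draw, $\mathcal L(x)=\langle g,x\rangle$ at all binary $x$, where $\|g\|_1\ge n/2$ and $\|g\|^2\le2n$.*

*(b) Every estimator of cost at most $km$, with $k\ge1$, satisfies*
$$\mathbb E\cos^2(g,\hat g)\le\frac{Ck}{n}.$$
*The expectation is over the parameters and the randomness of the estimator.*

In particular, the bound applies to ST on any reformulation of cost $O(km)$, including a randomized one.

**III) What does this mean for learning?** The experiments of [19] measure expected cosine similarity and expected improvement:
$$\mathrm{ECS}=\mathbb E\cos(g,\hat g),\qquad \mathrm{EI}=-\frac{\mathbb E\langle g,\hat g\rangle}{\sqrt{\mathbb E\|\hat g\|^2}}.$$
The exact gradient has $\mathrm{ECS}=1$ and $\mathrm{EI}=-\|g\|$.

**Corollary 1.** *In the setting of Theorem 2, put $\delta=Ck/n$. For every estimator of cost at most $km$, there are parameters satisfying (a) at which:*

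1. *$\mathrm{ECS}\le\sqrt\delta$, and $\mathrm{EI}\ge-\sqrt\delta\,\|g\|$ whenever EI is defined.*
2. *$\mathbb E\|\hat g-g\|^2\ge(1-\delta)\|g\|^2$.*
3. *If the estimator is unbiased, then $\mathbb E\|\hat g\|^2\ge\|g\|^2/\delta$.*

*Likewise, for every randomized training program of total cost at most $km$ that outputs means $\hat\mu\in[-1,1]^n$, there are such parameters at which it achieves, in expectation, at most a fraction $3\sqrt\delta$ of the largest possible decrease in loss from $\mu=0$.*

By the last statement, sharing work between training steps does not avoid the bound. For the equivalent formula $\langle g,x\rangle$, one sufficiently large projected ST step reaches the optimum.

**IV) Is the bound attained?** For an integer $1\le k\le n$, draw $x$ and a uniformly random set $I$ of $k$ coordinates. Return
$$\hat g=\frac nk\sum_{i\in I}D_i\mathcal L(x)\,e_i.\tag{5}$$
This is subsampled local expectations [1, 15], and it needs $k+1$ loss evaluations. For every loss it is unbiased, with second moment $(n/k)\,\mathbb E\|D\mathcal L\|^2$.

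Under condition (a) it has $\mathbb E\cos^2=k/n$, $\mathrm{EI}=-\sqrt{k/n}\,\|g\|$ and second moment $(n/k)\|g\|^2$. Without the factor $n/k$, its mean squared error is $(1-k/n)\|g\|^2$. Theorem 2 is therefore tight up to a constant at every budget from one pass to $n$ passes.

**V) Does smoothness help?** The loss (4) oscillates rapidly between binary states. The analysis in [19] assumes Lipschitz partial derivatives and bounds the bias of each ST coordinate by the Lipschitz constant. ST is thus accurate when the entries of $g$ are large compared with that constant. A polynomial lower bound appears as soon as the two are of the same order.

**Theorem 3.** *Let $n\ge n_0$ and $\mu=0$. There are a loss program of cost $O(n)$ and a distribution of its parameters with the following properties.*

*(a) For every draw, $\mathcal L$ is twice continuously differentiable in $x$ and $n/C\le\|g\|^2\le Cn$. Each $\partial_i\mathcal L$ is bounded by $C(1+|g_i|)$ and is Lipschitz on $\mathbb R^n$ with the same constant.*

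*(b) Every estimator of cost at most $kn$, with $k\ge1$, satisfies $\mathbb E\cos^2(g,\hat g)\le Ck/\sqrt n$.*

We do not prove a matching upper bound for this class.

## 3 Rounding Does Not Amortize!

The parameters in Theorem 2 are
$$t=v+\varepsilon\xi,\qquad\gamma=1/\varepsilon,\tag{6}$$
where $v$ has integer entries between $1$ and $2^m$, $\xi$ is Gaussian and $\varepsilon$ is small. At a binary state, $\langle v,x\rangle$ is an integer. Algorithm 1 removes it and leaves $\mathcal L(x)=\langle\xi,x\rangle$.

So the forward pass rounds one number, whereas the gradient $\xi$ consists of the rounding residuals of $n$ numbers. Each residual can be found in $O(m)$ steps. The following theorem shows that this work cannot be shared, even to obtain a weak correlation.

**Theorem 4.** *For all $n,m\ge1$ there is $\varepsilon_0(n,m)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $v$ be uniform on $\{1,\dots,2^m\}^n$ and let $\xi\sim\mathcal N(0,I_n)$ be independent of $v$. Suppose a randomized program, which may depend on $\varepsilon$, makes $T$ steps on average on input $v+\varepsilon\xi$. Then its output satisfies*
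$$\mathbb E\cos^2(\xi,\hat g)\le\frac{17}{n}+\frac{49\,(T+n)}{nm}.$$

The proof is in Appendix C and has three parts.

1. As $\varepsilon\to0$, the tests and outputs on each path of the program are governed by the factors of one polynomial $h(\xi)$.
2. For almost all $v$, the Hessian of $\log|h|$ has rank $O((d+n)/m)$ on every path of length $d$. Otherwise a cheaply computed system of equations would have too many isolated solutions.
3. If this rank is $\rho$, all factors of $h$ are constant along entire affine planes of codimension $\rho$. The program then learns about as much as it would from $\rho$ linear measurements of $\xi$.

The second part uses the cheap gradient principle for real variables, which thus helps to rule out its own Bernoulli analogue.

## 4 Conclusion

The reformulation proposed in [19] extends to every loss, but in the worst case it is as expensive as flipping every bit. With arithmetic and comparisons alone, accepting bias or variance does not lead to a better worst-case method. On the network (4), subsampled local expectations are optimal up to a constant at every budget.

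The lower bounds have different scopes. Theorem 1 concerns ordinary weights and a rich instruction set, but only exact computation. Theorems 2–4 allow approximation and randomness, but their instances become easy with a floor instruction. Moreover, $\varepsilon_0$ comes from a compactness argument that gives no numerical bound. These theorems make no claim about fixed-precision hardware or typical trained networks. We leave open whether Theorem 4 holds with $\log(1/\varepsilon)$ polynomial in $n$ and $m$.

## References

1. Andriyash, E., Vahdat, A., Macready, B.: Improved gradient-based optimization over discrete distributions. arXiv:1810.00116 (2018)
2. Baur, W., Strassen, V.: The complexity of partial derivatives. Theoret. Comput. Sci. 22 (1983)
3. Ben-Or, M.: Lower bounds for algebraic computation trees. STOC (1983)
4. Bengio, Y., Léonard, N., Courville, A.: Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432 (2013)
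5. Bolte, J., Boustany, R., Pauwels, E., Pesquet-Popescu, B.: On the complexity of nonsmooth automatic differentiation. ICLR (2023)
6. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer (1997)
7. Bürgisser, P., Karpinski, M., Lickteig, T.: On randomized semi-algebraic test complexity. J. Complexity 9 (1993)
8. Duchi, J., Jordan, M., Wainwright, M., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61 (2015)
9. Gordan, P., Noether, M.: Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. Math. Ann. 10 (1876)
10. Grigoriev, D.: Randomized complexity lower bound for arrangements and polyhedra. Discrete Comput. Geom. 21 (1999)
11. Grigoriev, D., Karpinski, M., Meyer auf der Heide, F., Smolensky, R.: A lower bound for randomized algebraic decision trees. STOC (1996)
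12. Hartman, P., Nirenberg, L.: On spherical image maps whose Jacobians do not change sign. Amer. J. Math. 81 (1959)
13. He, D., Wu, L.: Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786 (2026)
14. Jang, E., Gu, S., Poole, B.: Categorical reparameterization with Gumbel-Softmax. ICLR (2017)
15. Kunes, R.Z., Yin, M., Land, M., Haviv, D., Pe'er, D., Tavaré, S.: Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124 (2022)
16. Liu, L., Dong, C., Liu, X., Yu, B., Gao, J.: Bridging discrete and backpropagation: straight-through and beyond. NeurIPS (2023)
17. Martens, J., Sutskever, I., Swersky, K.: Estimating the Hessian by back-propagating curvature. ICML (2012)
18. Shekhovtsov, A.: Bias-variance tradeoffs in single-sample binary gradient estimators. arXiv:2110.03549 (2021)
19. Shekhovtsov, A., Yanush, V.: Reintroducing straight-through estimators as principled methods for stochastic binary networks. arXiv:2006.06880 (2020)
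20. Shekhovtsov, A., Yanush, V., Flach, B.: Path sample-analytic gradient estimators for stochastic binary networks. NeurIPS (2020)
21. Strassen, V.: Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. Numer. Math. 20 (1973)
22. Telgarsky, M.: Benefits of depth in neural networks. COLT (2016)
23. Titsias, M., Lázaro-Gredilla, M.: Local expectation gradients for black box variational inference. NeurIPS (2015)
24. Tokui, S., Sato, I.: Evaluating the variance of likelihood-ratio gradient estimators. ICML (2017)
25. Williams, R.J.: Simple statistical gradient-following algorithms for connectionist reinforcement learning. Mach. Learn. 8 (1992)
26. Yin, M., Zhou, M.: ARM: Augment-REINFORCE-Merge gradient for stochastic binary networks. ICLR (2019)

# Appendix

## A Related Work

**Binary gradient estimators.** ST was derived by linearizing finite differences in [20, 24], and its dependence on the formula for the loss was studied in [19]. Later estimators are unbiased for quadratics [16] or other polynomials of low degree [13]. Shekhovtsov [18] analyzes the bias and variance of particular methods, including Gumbel-Softmax [14]. Kunes et al. [15] show that variance grows with dimension for a class of two-sample estimators. Dimension-dependent bounds are also known for optimization from function values [8]. These analyses restrict either the form of the estimator or its access to the loss. They do not cover methods that work inside the network, such as [20] or a reformulation.

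**Cost of derivatives.** The exact Hessian diagonal [17] and multiple directional derivatives [5] have been related to matrix multiplication. For exact arithmetic circuits, a factor of order $n$ for bit flips follows from Strassen's degree bound [21], applied to $\langle b,x\rangle^{2^n}$. That example becomes cheap when $\exp$ and $\log$ are available. Theorem 1 instead uses the differential fields familiar from Liouville's theory of elementary functions.

**Randomized computation trees.** Randomization can beat deterministic algebraic lower bounds [7], so it needs separate arguments. The closest to ours are those of Grigoriev et al. [11] and Grigoriev [10] for recognizing arrangements and polyhedra. From that work we take the ideas of examining infinitesimal neighborhoods of many special points, multiplying the test polynomials along a path, and combining derivative and degree bounds. Those results concern decision problems with bounded error. To our knowledge, the correlation bound of Theorem 4 and its proof through Hessian rank and Gaussian measure are new.

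**Other tools.** The flatness of the fibers of a degenerate gradient map is classical [9, 12]. The translations along these fibers in Lemma 1 go back to Gordan and Noether [9]. Algorithm 1 is the standard folding construction for deep ReLU networks; see [22].

## B Proofs for Section 2

### B.1 Exact Reformulations

*Proof of Proposition 1.* The expectation of any function of $x$ is a multilinear polynomial in $\mu$ whose values at the vertices are the values of that function. Two such polynomials agree on $(-1,1)^n$ exactly when they agree at all vertices. Together with (1), this proves the first claim.

At a binary state we have $\bar x=x$, $\partial\bar x_i/\partial x_i=0$, $c(x_i)=0$ and $c'(x_i)=1$. Hence (2) has value $\mathcal L(x)$ and backpropagated gradient $D\mathcal L(x)$. It uses $2n+1$ evaluations of $\mathcal L$ and $O(n)$ further steps. ∎

*Proof of Theorem 1.* We may assume that the cost is finite. Follow the program step by step, shrinking an open ball of weights as needed. If the argument of a test, floor or square root is nonconstant, shrink the ball so that this argument avoids the integers. At the end we have a ball on which the path is fixed, all floor values are constant, and all computed values are real analytic.

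Let $\mathbb F$ be the field generated over $\mathbb R(a,b)$ by the computed values. Whenever a sine or cosine is computed, adjoin both. By the chain rule and induction over the steps, $\mathbb F$ is closed under all partial derivatives. Each call of $\exp$, $\log$, $\sin$ or $\cos$ raises the transcendence degree by at most one, and other steps do not raise it. It suffices to show that $\mathbb F$ has transcendence degree at least $nK$ over $\mathbb R(a,b)$.

Put $u=\sum_ib_i$ and $u_i=u-2b_i$, and let $\sigma$ be the logistic function. Then
$$2\,\partial_{a_j}D_i\mathcal L(\mathbf 1)=u\,\sigma(a_ju)-u_i\,\sigma(a_ju_i).$$
Apply $\partial_{b_i}-\partial_{b_l}$ for some $l\ne i$. This operator annihilates $u$ and sends $u_i$ to $-2$. With $z=a_ju_i$ and $E=e^z$, we obtain
$$y:=\frac{E}{1+E}+\frac{zE}{(1+E)^2}\in\mathbb F.$$
Thus $(y-1)E^2+(2y-1-z)E+y=0$. The coefficients $y-1$ and $y$ cannot both vanish, so every $e^{a_ju_i}$ is algebraic over $\mathbb F$.

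For $n\ge3$ the linear forms $u_i$ are independent. Hence so are the $nK$ quadratic forms $a_ju_i$. An algebraic relation among their exponentials would give an identity $\sum_r p_re^{q_r}=0$, with nonzero polynomials $p_r$ and distinct quadratic forms $q_r$. By analyticity it would hold for all weights. Along a generic ray, however, one term dominates all the others. The $nK$ exponentials are therefore algebraically independent over $\mathbb R(a,b)$, which proves the bound.

The claim about reformulations follows from Proposition 1 and the constant overhead of backpropagation. ∎

### B.2 Approximate Estimators

**Parameters.** Let
$$\mathcal A=\{\xi:\ \|\xi\|_1\ge n/2,\ \ \|\xi\|^2\le2n,\ \ \|\xi\|_\infty\le\log n\}.$$
For $n\ge n_0$, a standard Gaussian vector lies in $\mathcal A$ with probability at least $1/2$. Take $\varepsilon=\min\{\varepsilon_0(n,m),1/(8n)\}$. Draw the parameters by (6), with $v$ as in Theorem 4 and $\xi$ conditioned on $\mathcal A$.

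The gain $\gamma$ is a constant, and conditioning at most doubles the expectation of a nonnegative quantity. So every estimator of cost $T$ satisfies
$$\mathbb E\cos^2(\xi,\hat g)\le\frac{34}{n}+\frac{98\,(T+n)}{nm}.\tag{7}$$

Each assignment in Algorithm 1 preserves the distance from $u+\frac14$ to the nearest integer. If $|u+\frac14|\le2^B$, the final $y$ lies in $[0,1]$. In that case
$$\operatorname{tri}(u)=\operatorname{dist}(u+\tfrac14,\mathbb Z)-\tfrac14.$$
Since $\varepsilon\|\xi\|_1<\frac14$ on $\mathcal A$, it follows that
$$\gamma\operatorname{tri}(\langle t,w\rangle)=\langle\xi,w\rangle\qquad\text{for all }w\in\{-1,0,1\}^n.\tag{8}$$

*Proof of Theorem 2.* By (8), $\mathcal L(x)=\langle\xi,x\rangle$ at binary states. Hence $g=\xi$ for every $\mu$, which gives (a). Substituting $T\le km$ and $m\ge n$ in (7) gives (b). ∎

*Proof of Corollary 1.* Choose parameters at which $\mathbb E\cos^2(g,\hat g)\le\delta$. By Cauchy–Schwarz, $\mathbb E|\cos(g,\hat g)|\le\sqrt\delta$ and
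$$\mathbb E\langle g,\hat g\rangle\le\|g\|\sqrt{\delta\,\mathbb E\|\hat g\|^2}.$$
These inequalities give items 1 and 3. Item 2 follows from $\|\hat g-g\|^2\ge\|g\|^2(1-\cos^2(g,\hat g))$.

For a training program, apply Theorem 2 to its output $\hat\mu$ and choose parameters in the same way. The decrease in loss is
$$-\langle g,\hat\mu\rangle\le\sqrt2\,n\,|\cos(g,\hat\mu)|.$$
The largest possible decrease is $\|g\|_1\ge n/2$, so the expected ratio is at most $2\sqrt{2\delta}\le3\sqrt\delta$. ∎

*Proof of Theorem 3.* Take $m=\lceil\sqrt n\rceil$, $M=2\sqrt n$ and the parameters above. Fix four $C^2$ piecewise polynomial functions, each with finitely many pieces and constant near $+\infty$ and near $-\infty$:

- $q(y)=\operatorname{sign}y$ for $|y|\ge\frac12$.
- $\beta\ge0$, with $\beta=1$ on $[-\frac12,\frac12]$ and $\beta(\pm1)=0$.
- $\chi(0)=1$, and $\chi=0$ on $[2,\infty)$.
- $\psi(y)=y$ on $[-1,1]$, and $0\le\psi'\le1$ everywhere.

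Each is evaluated in $O(1)$ steps. We construct a program that, at these parameters, computes
$$\mathcal L(x)=M\,\chi\Big(\frac1M\sum_i\beta(x_i)\Big)\,\psi\Big(\frac1M\sum_i\xi_i\,q(x_i)\Big).\tag{9}$$

*Cost.* If $\sum_i\beta(x_i)\ge2M$, return zero. Otherwise fewer than $2M$ coordinates have $|x_i|<\frac12$. For each of these, obtain $\xi_i=\gamma\operatorname{tri}(t_i)$ separately. All other coordinates have $q(x_i)=\pm1$, so one further use of (8) gives their joint contribution. The total cost is $O(n+MB)=O(n)$.

*Smoothness.* All four functions and their first two derivatives are bounded. With $w_i=1+|\xi_i|$, the chain rule gives
$$|\partial_i\mathcal L|\le Cw_i,\qquad|\partial_i\partial_j\mathcal L|\le C\,\frac{w_iw_j}{M}+Cw_i\,\mathbf 1_{i=j}.$$
Since $\|w\|=O(M)$, we have $\|\nabla\partial_i\mathcal L\|=O(w_i)$ everywhere.

*True gradient.* At binary states, (9) equals $M\psi(\langle\xi,x\rangle/M)$. By the mean value theorem,
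$$D_i\mathcal L(x)=\xi_i\big(\psi'(\langle\xi,x\rangle/M)+O(|\xi_i|/M)\big).$$
At $\mu=0$, Chebyshev's inequality gives $\mathbb P(|\langle\xi,x\rangle|\le M)\ge\frac12$. Thus $c_0=\mathbb E\,\psi'(\langle\xi,x\rangle/M)$ lies in $[\frac12,1]$, and
$$g_i=\xi_i\big(c_0+O(\log n/\sqrt n)\big).$$
Together with the derivative bounds and $n/4\le\|\xi\|^2\le2n$, this proves (a).

It also shows that the unit vectors along $g$ and $\xi$ differ by $O(\log n/\sqrt n)$. Hence
$$\cos^2(g,\hat g)\le2\cos^2(\xi,\hat g)+O(\log^2n/n).$$
Now (7) with $T\le kn$ proves (b). ∎

## C Proof of Theorem 4

For a nonzero real polynomial $h$ on $\mathbb R^n$, put $G=\nabla h/h$. Let $H$ be the Jacobian of $G$. This is a symmetric matrix of rational functions, equal to the Hessian of $\log|h|$. Denote its generic rank by $\rho(h)$.

### C.1 Low Rank Gives Little Information

Write $\rho=\rho(h)$, and let $U$ be the open set of full measure on which $h\ne0$ and $\operatorname{rank}H=\rho$. For $\xi\in U$, call $\xi+\ker H(\xi)$ the *plane* through $\xi$. Let $Q(\xi)$ be the orthogonal projector onto $\ker H(\xi)$. It is smooth on $U$.

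**Lemma 1.**

*(a) The planes partition $U$, and every polynomial factor of $h$ is constant on each plane.*

*(b) Let $\Omega\subseteq U$ be an open union of planes. Let $X$ be a bounded smooth vector field on $\Omega$ that is constant on each plane and satisfies $X(\xi)\in\ker H(\xi)$. Then, for standard Gaussian $\xi$,*
$$\mathbb E\big[\mathbf 1_\Omega\,\langle X(\xi),\xi\rangle^2\big]=\mathbb E\big[\mathbf 1_\Omega\,\|X(\xi)\|^2\big].$$

*Proof.* (a) Fix $\xi\in U$. By the constant rank theorem, $G$ maps a small neighborhood of $\xi$ onto a $\rho$-dimensional manifold, with connected fibers of dimension $n-\rho$. Along one fiber, the image of $H$ is a fixed tangent space of that manifold. Since $H$ is symmetric, its kernel is also fixed along the fiber. This kernel is the tangent space of the fiber. The fiber through $\xi$ is therefore an open piece of the plane through $\xi$.

For $y\in\ker H(\xi)$, the polynomial $p(s)=h(\xi+sy)$ satisfies
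$$p'(s)=\langle G(\xi),y\rangle\,p(s)$$
near $s=0$. A polynomial satisfying such an equation is constant. So $h$ is a nonzero constant on the entire plane. Each factor of $h$ is then constant there too, because degrees add under multiplication.

The polynomial map $\nabla h$ is constant on an open piece of the plane, and hence on all of it. Thus $G$ is constant on the plane, and $\ker H(\xi')\supseteq\ker H(\xi)$ at each of its points $\xi'$. Equality holds whenever $\xi'\in U$.

Now let $X$ be any smooth field with values in $\ker H$, and let $J$ be its Jacobian. We have shown that $h$ and $\nabla h$ are constant along $\xi+sX(\xi)$ for real $s$. These are polynomial identities in $s$, so they hold for complex $s$ as well. Differentiating $G(\xi+sX(\xi))=G(\xi)$ in $\xi$ gives
$$H(\xi+sX(\xi))\,\big(I+sJ(\xi)\big)=H(\xi),\qquad s\in\mathbb C.\tag{10}$$
Taking $X=Qe$ for constant vectors $e$ shows that the rank cannot drop anywhere on a plane. So every plane lies in $U$, and the planes partition $U$.

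(b) Suppose $(I+sJ(\xi))y=0$ for complex $s$ and $y$. By (10), $H(\xi)y=0$. Since $X$ is constant on planes, this implies $J(\xi)y=0$, and hence $y=0$. The polynomial $s\mapsto\det(I+sJ(\xi))$ therefore has no complex root. It is identically $1$.

For real $s$, the map $\xi\mapsto\xi+sX(\xi)$ is a bijection of $\Omega$, with inverse obtained by replacing $s$ with $-s$. We have just shown that it preserves volume. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\mathbf 1_\Omega\exp\big(-s\langle X,\xi\rangle-\tfrac12s^2\|X\|^2\big)\Big]=\mathbb P(\Omega).$$
As $X$ is bounded, we may differentiate twice under the expectation. Setting $s=0$ proves the claim. ∎

### C.2 Cheap Polynomials Have Low Rank at Most Lattice Points

Say that a polynomial has *complexity at most $R$* if it can be computed without division using at most $R$ multiplications, with affine combinations free. We use three standard facts.

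- **Baur–Strassen [2].** If a polynomial has complexity at most $R$, then it and all its first partial derivatives can be computed together with at most $3R$ multiplications.
- **Bézout [6].** A polynomial system has at most as many isolated complex solutions as the product of the degrees of its equations.
- **Chevalley.** Suppose a rational map from $\mathbb C^r$ to $\mathbb C^r$ has a Jacobian determinant that is not identically zero. Then the image of any nonempty Zariski-open subset of its domain contains a nonempty Zariski-open set.

Write $V=\{1,\dots,2^m\}$.

**Lemma 2.** *Let $P_j$ be real polynomials of complexity at most $R$, and let $\varepsilon_j>0$ tend to zero. Suppose that for every $v\in V^n$, positive multiples of $P_j(v+\varepsilon_j\xi)$ converge coefficientwise to a nonzero polynomial $h_v(\xi)$. Then for every $r>0$, the fraction of $v\in V^n$ with $\rho(h_v)\ge r$ is at most $2^{n+3R-mr}$.*

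*Proof.* Let $G^v$ and $H^v$ correspond to $h_v$. A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix of order $\rho$. So if $\rho(h_v)\ge r$, there is a coordinate set $I$ with $|I|\ge r$ and $\det H^v_{II}\not\equiv0$.

Fix $I$ and the coordinates $v_{I^c}$. Let $W$ be the set of lattice points with these coordinates for which $\det H^v_{II}\not\equiv0$. We show that $|W|\le2^{3R}$. The lemma then follows by averaging over $v_{I^c}$ and summing over at most $2^n$ sets $I$.

Fix a generic value of $\xi_{I^c}$. For every $v\in W$, both $h_v$ and $\det H^v_{II}$ remain nonzero functions of $\xi_I$. Apply Chevalley's theorem to the finitely many maps $\xi_I\mapsto G^v_I$. We obtain a common value $c\in\mathbb C^I$ and points $\zeta_v\in\mathbb C^I$ at which
$$h_v\ne0,\qquad G^v_I=c,\qquad\det H^v_{II}\ne0.$$
Thus $\zeta_v$ solves $\nabla_Ih_v-c\,h_v=0$. The Jacobian of this system at $\zeta_v$ is $h_vH^v_{II}$, which is nonsingular.

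Nonsingular solutions persist under small changes of the coefficients. Fix $t_{I^c}=v_{I^c}+\varepsilon_j\xi_{I^c}$ and consider the system
$$\varepsilon_j\nabla_IP_j(t)-c\,P_j(t)=0\tag{11}$$
in the unknowns $t_I\in\mathbb C^I$. For large $j$ it has a nonsingular solution $t_I=v_I+\varepsilon_j(\zeta_v+o(1))$ for each $v\in W$. These solutions are distinct because they tend to distinct lattice points.

By Baur–Strassen, the left side of (11) is computed with at most $3R$ multiplications. Introduce one unknown for the result of each multiplication. This turns (11) into at most $3R$ quadratic equations and some linear equations, with an isomorphic solution set. Bézout's bound gives $|W|\le2^{3R}$. ∎

### C.3 Completing the Proof

**Reduction.** The claimed inequality is affine in $T$, so it suffices to treat deterministic programs. Stop a run that would exceed $nm$ steps and output zero. This changes the output with probability at most $T/(nm)$ and does not increase the average number of steps. It remains to prove the inequality for programs of depth at most $nm$, with $48$ in place of $49$.

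Suppose no $\varepsilon_0$ works. Then there are $\varepsilon_j\to0$ and programs of depth at most $nm$, with outputs $\hat g^{(j)}$ and average step counts $T_j$, such that
$$\mathbb E\cos^2(\xi,\hat g^{(j)})>\frac{17}{n}+\frac{48\,(T_j+n)}{nm}.\tag{12}$$

**Passing to the limit.** Apart from the values of their constants, there are finitely many such programs. Pass to a subsequence in which only the constants vary.

Represent every value as a numerator and a denominator, using the usual rules for fractions without cancellation. Both are polynomials in $t$ of bounded degree, and each arithmetic step takes at most three multiplications. After passing to a subsequence, each of these polynomials is either zero for all $j$ or nonzero for all $j$. Discard paths containing an identically zero denominator, since they are never executed.

Let $f_j$ be one of the nonzero polynomials and let $v\in V^n$. Divide $f_j(v+\varepsilon_j\xi)$ by the norm of its coefficient vector in $\xi$. By compactness, a subsequence converges to a nonzero polynomial, which we call its *limit form* at $v$. There are finitely many polynomials and lattice points, so one subsequence serves for all of them.

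For a leaf $\nu$ of depth $d_\nu$, let $P_{\nu,j}$ be the product of the nonzero numerators and denominators of all values tested on its path or output at the leaf. Each test or output contributes at most two factors. Hence $P_{\nu,j}$ has complexity at most $3(d_\nu+n)$. Let $h_{\nu,v}$ be the product of the corresponding limit forms. The hypothesis of Lemma 2 holds for $P_{\nu,j}$ and $h_{\nu,v}$.

**The limiting program.** Fix $v$. Let $\Omega_\nu$ consist of those $\xi$ in the set $U$ of $h_{\nu,v}$ for which the signs of the limit forms select the path to $\nu$. A test with zero numerator selects the zero branch. These sets are open and disjoint, and they cover almost all of $\mathbb R^n$. For $\xi\in\Omega_\nu$, the run on $v+\varepsilon_j\xi$ ends at $\nu$ for all large $j$. By Lemma 1(a), $\Omega_\nu$ is a union of planes of $h_{\nu,v}$.

On $\Omega_\nu$, each output coordinate that is not identically zero has the form
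$$\hat g_i^{(j)}=\omega_{ij}\big(c_i(\xi)+o(1)\big).$$
Here $\omega_{ij}>0$ does not depend on $\xi$, and $c_i$ is a nonvanishing ratio of limit forms. Pass to a further subsequence so that all ratios $\omega_{ij}/\max_l\omega_{lj}$ converge, for every leaf and every $v$.

The normalized output then converges to a unit vector $u(\xi)$ that is smooth on $\Omega_\nu$ and constant on its planes. If all output coordinates are identically zero, put $u=0$.

Let $\nu=\nu(v,\xi)$ denote the limiting leaf and put $\rho=\rho(h_{\nu,v})$. By bounded convergence,
$$T_j\to T_\infty:=\mathbb E\,d_\nu,\qquad\mathbb E\cos^2(\xi,\hat g^{(j)})\to\mathbb E\frac{\langle u,\xi\rangle^2}{\|\xi\|^2}.$$

**Bounding the rank.** For a fixed leaf, Lemma 2 shows that
$$\rho(h_{\nu,v})\ge\frac{12(d_\nu+n)}{m}$$
holds for at most a fraction $4^{-(d_\nu+n)}$ of the lattice points. Every node has at most three children, so $\sum_\nu4^{-d_\nu}\le1$. Outside a fraction $4^{-n}$ of the lattice points, the reverse inequality therefore holds for all leaves at once. On the exceptional points we use $\rho\le n$. This gives
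$$\mathbb E\rho\le1+\frac{12\,(T_\infty+n)}{m}.\tag{13}$$

**Bounding the correlation.** Fix $v$ again. On each $\Omega_\nu$, let $Q$ be the projector associated with $h_{\nu,v}$. Apply Lemma 1(b) to $X=Qe_i$ and sum over all coordinates and leaves. This yields $\mathbb E_\xi\|Q\xi\|^2=n-\mathbb E_\xi\rho$. Since $\mathbb E\|\xi\|^2=n$, we obtain
$$\mathbb E_\xi\|\xi-Q\xi\|^2=\mathbb E_\xi\rho.$$

Applying the same lemma to $X=Qu$ gives $\mathbb E_\xi\langle Qu,\xi\rangle^2\le1$. Now use
$$\langle u,\xi\rangle=\langle Qu,\xi\rangle+\langle u,\xi-Q\xi\rangle$$
and average over $v$ to get $\mathbb E\langle u,\xi\rangle^2\le2+2\,\mathbb E\rho$.

Finally, $\mathbb P(\|\xi\|^2<n/2)\le8/n$ by Chebyshev's inequality. With (13),
$$\mathbb E\frac{\langle u,\xi\rangle^2}{\|\xi\|^2}\le\frac2n\,(2+2\,\mathbb E\rho)+\frac8n\le\frac{16}{n}+\frac{48\,(T_\infty+n)}{nm}.$$
This contradicts the limit of (12) and proves Theorem 4. ∎
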